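# Pixelwise Convergence Rates Independent of the Image Size for $\ell_1$ Relaxation under Random Impulse Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coordinate relaxation for denoising cost-functions that add an $\ell_1$-type data-fidelity term to a convex penalty on the differences of neighboring pixels, on a $d$-dimensional grid with $p$ pixels. Nikolova's convergence theorem for this method gives no rate, and unfavorable data require at least of order $p^{2/d}$ sweeps. We show that this slowness disappears when an arbitrary image with values in $[0,1]$ is corrupted by independent impulse noise of any fixed positive density. If the potential is strongly convex with Lipschitz derivative on bounded sets, the expected error at each pixel after $k$ sweeps is at most $C\exp(-ck^{d/(d+2)})+Ce^{-cp}$. With high probability, $O((\log p)^{2/d}\log(1/\varepsilon))$ sweeps then give accuracy $\varepsilon$ at all pixels. For the potentials $|t|^\alpha$, $1<\alpha<2$, the stretched exponential is replaced by $k^{-(\alpha-1)/(2-\alpha)}$ times a power of $\log k$. The bounds hold for every updating order and every starting point in $[0,1]^p$. Lower bounds for salt-and-pepper noise show that the powers of $k$ and of $\log p$ above are optimal. In the Lipschitz case, for $\ell_1$ data-fidelity and data with bounded densities, the detected outliers are final after polylogarithmically many sweeps, with high probability.

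**Keywords:** coordinate descent, convergence rate, edge-preserving regularization, impulse noise, non-smooth optimization, outliers

## 1. Introduction

Let $\Lambda=\{1,\dots,n\}^d$, $n\ge2$, be a grid with $p=n^d$ pixels. Data $y\in[0,1]^p$ are restored by computing a minimizer $\hat x$ of

$$\mathcal F_y(x)=\sum_{i\in\Lambda}\psi_i(x_i-y_i)+\frac\beta2\sum_{i\in\Lambda}\sum_{j\in\mathcal N_i}\varphi(x_i-x_j),\qquad\beta>0.\tag{1}$$

We write $|i-j|$ for the sup-distance between pixels. The neighborhood system is symmetric, $\mathcal N_i$ contains the nearest neighbors of $i$ in $\Lambda$, and $|i-j|=1$ for all $j\in\mathcal N_i$. This covers signals, and images with 4 or 8 neighbors. Put $N=3^d-1$, so that $\#\mathcal N_i\le N$. The following two assumptions hold throughout.

*H1.* Each $\psi_i:\mathbb R\to\mathbb R$ is convex, with $\psi_i'(0^-)\le-1$ and $\psi_i'(0^+)\ge1$.

*H2.* The potential $\varphi$ is even, $\mathcal C^1$ and strictly convex.

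Nikolova [11] proposed (1) with $\psi_i(t)=|t|$ for the removal of impulse noise. Her potentials are, up to additive constants,

$$|t|^\alpha,\quad 1<\alpha\le2,\tag{2}$$

$$\sqrt{b+t^2},\qquad |t|/b-\log(1+|t|/b),\qquad\log\cosh(t/b),\qquad b>0.\tag{3}$$

The pixels in $\hat h=\{i:\hat x_i=y_i\}$ are kept, and the others are declared outliers. The minimizer is computed by relaxation, that is, by exact minimization in one entry at a time. Theorem 2 of [11] asserts that the iterates converge, for a class of cost-functions that contains this model when $\varphi$ is strongly convex on bounded sets.¹ It does not say how many sweeps are needed, or how that number depends on $p$.

The general theory of coordinate descent does not settle this question. It gives optimality of cluster points [14], $O(1/k)$ bounds on the cost [9], and convergence of the iterates under a Kurdyka–Łojasiewicz inequality [17]. Without further structure the iterates may fail to converge [5]. The linear rates of [10, 15] rest on error bounds whose constants depend on the whole problem. Closest to our setting, Amir, Nazarov and Peres [1] and Gan, Peres and Zuo [8] obtain sharp worst-case exponents for the relaxation of power-law energies on graphs. They have no data-fidelity term, and their bounds are polynomial in the number of vertices. For (1), too, a bound valid for all data must allow for order $p^{2/d}$ sweeps (Section 4).

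We consider instead the data for which the method was designed.

*I1.* The $y_i$ are independent random variables with values in $[0,1]$.

*I2.* There are $\delta\in(0,1]$ and a probability measure $\nu$ on $[0,1]$ such that $\mathbb P(y_i\in U)\ge\delta\nu(U)$ for all $i$ and all Borel sets $U$.

These conditions hold if the pixels of an arbitrary image $x^*\in[0,1]^p$ are independently replaced, with probability $\delta$, by samples from $\nu$. Both salt-and-pepper and random-valued noise are included. No smoothness of $x^*$ is assumed.

For the cost-function (1), we strengthen Theorem 2 of [11] to estimates that do not deteriorate as the image grows. Section 2 gives deterministic bounds in terms of the spacing of the pixels that are fitted with a margin. Section 3 contains the main result, Theorem 2, for data satisfying I1–I2. It also gives a quantitative form of the stability theorem of [11]. Section 4 gives lower bounds. We make no claim about the more general cost-functions of [11, Section 2].

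The exponent $d/(d+2)$ in our bounds is the one found by Donsker and Varadhan [7] for a random walk among independent traps. The balance between the size of a trap-free region and its probability comes from that theory. Here the role of the traps is played by $\hat h$. In contrast with two-phase schemes [6], this set is not fixed in advance. It depends on all the data and need not be the set of uncorrupted pixels. Moreover, the iteration is nonlinear.

All proofs are collected in the Appendix.

## 2. Speed of the Minimization Method

In this section $y\in[0,1]^p$ is fixed. The explicit rates need one more assumption.

*H3.* There are $\alpha\in(1,2]$ and $m,L>0$ such that

$$m(t-s)\le\varphi'(t)-\varphi'(s)\le L(t-s)^{\alpha-1},\qquad-2\le s\le t\le2 .$$

The potentials (2) satisfy H3 with their own exponent, and the potentials (3) satisfy it with $\alpha=2$. For $\alpha<2$ we put

$$\lambda=\frac{\alpha-1}{2-\alpha}.$$

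The positive constants $c$ and $C$ may change from line to line. In this section they depend only on $d,\beta,\varphi,\alpha$ and on the numbers $\theta,\rho$ in H4 below.

### 2.1. Enclosure of the Iterates

For $|g|<1$, let $x^g$ denote any minimizer of $\mathcal F_y(x)-g\sum_ix_i$. By H1, the function $t\mapsto\psi_i(t-y_i)-gt$ is coercive, strictly decreasing before $y_i$ and strictly increasing after it. Clipping to $[0,1]$ does not increase any $|x_i-x_j|$. Hence minimizers exist, and all of them lie in $[0,1]^p$. They are the vectors $x$ such that

$$\xi_i:=g-\beta\sum_{j\in\mathcal N_i}\varphi'(x_i-x_j)\in\partial\psi_i(x_i-y_i),\qquad\forall i\in\Lambda .\tag{4}$$

Updating pixel $i$ means replacing $x_i$ by

$$T_i(x)=\arg\min_{t\in\mathbb R}\Big\{\psi_i(t-y_i)+\beta\sum_{j\in\mathcal N_i}\varphi(t-x_j)\Big\}.\tag{5}$$

A *sweep* is a finite sequence of updates in which every pixel occurs at least once. The order may change from sweep to sweep. The starting point is any $x^{(0)}\in[0,1]^p$, and $x^{(k)}$ is the result of $k$ sweeps. With $T=(T_i)_{i\in\Lambda}$ and $\mathbb 1=(1,\dots,1)$, define

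$$l^{(k)}=T^k(0),\qquad u^{(k)}=T^k(\mathbb 1),\qquad w^{(k)}=u^{(k)}-l^{(k)}.$$

The next lemma is the classical monotone enclosure of asynchronous relaxation [3].

**Lemma 1.** *The map $T$ is order-preserving, it maps $[0,1]^p$ into itself, and its fixed points are the minimizers of $\mathcal F_y$. The sequence $u^{(k)}$ is nonincreasing and $l^{(k)}$ is nondecreasing. Every minimizer, and every vector produced from the end of the $k$th sweep onward, lies between $l^{(k)}$ and $u^{(k)}$. In particular,*

$$|x_i^{(k)}-\hat x_i|\le w_i^{(k)}$$

*for every starting point, every order and every minimizer $\hat x$.*

All our upper bounds are therefore stated for $w^{(k)}$.

### 2.2. Response to a Uniform Force

Let $\omega$ be the modulus of continuity of $\varphi'$ on $[-2,2]$. The regularization term is invariant under addition of constants, so translates of $x^g$ can be lowered at a fixed speed while staying above the iterates.

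**Lemma 2.** *Let $\hat x$ minimize $\mathcal F_y$. Let $g\in(0,1)$ and $\tau\in(0,1]$ satisfy $N\beta\omega(\tau)\le g$. Then $x^g\ge\hat x$. If $u^{(k)}\le\hat x+\varepsilon\mathbb 1$ with $\varepsilon>0$, then $u^{(k')}\le x^g$ for all $k'\ge k+\lceil\varepsilon/\tau\rceil$.*

It remains to estimate the static quantity

$$E(g)=\max_i\,(x_i^g-\hat x_i).$$

It is controlled by the pixels that are fitted with a margin $\theta$,

$$\hat h_\theta=\Big\{i:\ \hat x_i=y_i,\ \ \beta\Big|\sum_{j\in\mathcal N_i}\varphi'(\hat x_i-\hat x_j)\Big|\le1-\theta\Big\}.$$

A *cube of side $\ell$* is a translate of $\{1,\dots,\ell\}^d$ contained in $\Lambda$.

*H4.* For some minimizer $\hat x$, some $\theta,\rho\in(0,1]$ and some integer $\ell\in[1,n]$, every cube of side $\ell$ contains at least $\rho\ell^d$ pixels of $\hat h_\theta$.

**Lemma 3.** *Let* H4 *hold.*

(a) *For every $\varepsilon>0$ there is $g\in(0,1)$, depending only on $d,\beta,\varphi,\theta,\ell,\varepsilon$, such that $E(g)\le\varepsilon$.*

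(b) *If* H3 *holds and $0<g\ell\le c$, then*

$$E(g)\le Cg\ell^2\Big(1+(2-\alpha)\log\frac1{g\ell}\Big).$$

### 2.3. Bounds That Do Not Involve the Number of Pixels

**Theorem 1.** *Let* H1, H2 *and* H4 *hold. Then $\hat x$ is the only minimizer, and the following statements are true.*

(a) *For every $\varepsilon>0$ there is $k_0$, depending only on $d,\beta,\varphi,\theta,\ell,\varepsilon$, such that $\|w^{(k)}\|_\infty\le\varepsilon$ for $k\ge k_0$.*

(b) *If* H3 *holds with $\alpha=2$, then $\|w^{(k)}\|_\infty\le4\exp(-ck/\ell^2)$ for all $k$.*

(c) *If* H3 *holds with $\alpha<2$, then $\|w^{(k)}\|_\infty\le C(\ell^2\log k)^{1/(2-\alpha)}k^{-\lambda}$ for all $k\ge2$.*

These bounds do not require that the set $\hat h$ has already been identified. They also allow the pixels outside $\hat h_\theta$ to satisfy (4) with no margin at all.

## 3. Data with Impulse Noise

In this section, $c$, $C$ and $p_0$ depend only on $d,\beta,\varphi,\alpha$ and $\delta$, unless stated otherwise.

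### 3.1. Convergence Rates

Fix an integer $R\ge1$ with $N\beta\varphi'(2/R)\le1/2$, and put $s_0=2R+3$. A *block* is a cube of side $s_0$. It is *flat* if the values of $y$ on it lie in an interval of length $1/R$. Flatness is a local event, and it forces an exact fit whatever the remaining data are.

**Lemma 4.** (a) *If $o$ is the center of a flat block and $|g|\le1/2$, then $x_j^g=y_j$ whenever $|j-o|\le1$. Moreover, $o\in\hat h_{1/2}$ for every minimizer $\hat x$.*

(b) *Under* I1–I2 *there is $\rho>0$, depending only on $d,\beta,\varphi,\delta$, such that a given cube of side $\ell\ge s_0$ contains at least $\rho\ell^d$ disjoint flat blocks, except with probability at most $\exp(-c\ell^d)$.*

**Theorem 2.** *Let* H1, H2, I1 *and* I2 *hold.*

(a) *For every $\varepsilon>0$ there are $k_0$ and $p_0$, depending only on $d,\beta,\varphi,\delta,\varepsilon$, such that $\frac1p\sum_i\mathbb E\,w_i^{(k)}\le\varepsilon$ whenever $k\ge k_0$ and $p\ge p_0$.*

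(b) *Let* H3 *hold with $\alpha=2$. For every pixel $i$ and every $k\ge1$,*

$$\mathbb E\,w_i^{(k)}\le C\exp\big(-ck^{d/(d+2)}\big)+Ce^{-cp}.\tag{6}$$

*If $p\ge p_0$, then with probability at least $1-1/p$ the minimizer is unique and*

$$\|w^{(k)}\|_\infty\le4\exp\Big(-\frac{ck}{(\log p)^{2/d}}\Big),\qquad\forall k\ge0.\tag{7}$$

(c) *Let* H3 *hold with $\alpha<2$. For every pixel $i$ and every $k\ge2$,*

$$\mathbb E\,w_i^{(k)}\le C(\log k)^{(1+2/d)/(2-\alpha)}\,k^{-\lambda}+Ce^{-cp}.\tag{8}$$

*If $p\ge p_0$, then with probability at least $1-1/p$ the minimizer is unique and*

$$\|w^{(k)}\|_\infty\le C\big((\log p)^{2/d}\log k\big)^{1/(2-\alpha)}k^{-\lambda},\qquad\forall k\ge2.$$

Part (a) needs no strong convexity, so it also covers potentials such as $t^4$, which do not satisfy the assumptions of [11]. The term $e^{-cp}$ accounts for data with too few flat blocks in the whole image. For such data the minimizer may not be unique, as in [11, Example 1].

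### 3.2. Exact Detection of Outliers

Let $\psi_i(t)=|t|$. Theorem 3 of [11] assumes that every pixel of $\hat h\neq\emptyset$ has a positive margin. It concludes that $\hat h$ is unchanged under perturbations of some unspecified size. The next theorem verifies this assumption, quantifies the size, and bounds the time at which relaxation finds $\hat h$. The passage from a margin to an identification time is as in [12]. The bound on the margin varies one datum at a time, in the manner of Wegner's estimate [16].

**Theorem 3.** *Let $\psi_i(t)=|t|$. Assume* H2, H3 *with $\alpha=2$,* I1 *and* I2. *Suppose also that every $y_i$ has a density bounded by $B$. Let $\varepsilon\in(0,1)$ and $p\ge p_0$. With probability at least $1-\varepsilon-2/p$, the minimizer is unique, $\hat h=\hat h_\theta\ne\emptyset$ for $\theta=c\varepsilon/(Bp)$, and the following statements are true.*

(a) *For every starting point, every order and every $k\ge C(\log p)^{2/d}\log(Bp/\varepsilon)$, we have $\{i:x_i^{(k)}=y_i\}=\hat h$.*

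(b) *If $y'\in\mathbb R^p$ and $\|y'-y\|_\infty\le c\varepsilon/(Bp)$, then $\mathcal F_{y'}$ has a minimizer $x'$ with $\operatorname{sign}(x_i'-y_i')=\operatorname{sign}(\hat x_i-y_i)$ for all $i$, where $\operatorname{sign}(0)=0$.*

The density assumption holds, for instance, for uniform random-valued noise when the clean pixels also carry small independent perturbations with bounded densities.

### 3.3. Interpretation

*Images.* Take $d=2$ and a potential from (3). For large $p$, an expected error $\varepsilon$ per pixel costs $O(\log^2(1/\varepsilon))$ sweeps. Accuracy $\varepsilon$ at all pixels costs $O(\log p\,\log(1/\varepsilon))$ sweeps, with high probability.

*Locality.* The numbers $l_i^{(k)}$ and $u_i^{(k)}$ depend only on the data within distance $k$ of $i$. Changing all other data arbitrarily in $[0,1]$ therefore moves $\hat x_i$ by at most $w_i^{(k)}$. The vector $w^{(k)}$ is computable and gives a certified stopping rule.

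*Constants.* Flat blocks made by noise alone are rare, so the constants in Theorem 2 can be very poor. They are the price of allowing every clean image. For a given image, Theorem 1 uses all pixels of $\hat h_\theta$, whether or not they lie in flat blocks.

## 4. Slow Configurations

We now consider the algorithm of [11, Section 3.4] itself. Thus $\psi_i(t)=|t|$ and $x^{(0)}=y$. We take nearest neighbors only, and every sweep visits each pixel once, in lexicographic order.

Besides H2, we assume that $\varphi$ is $\mathcal C^3$ with $\varphi''>0$ on $(0,1)$, as is the case for (2) and (3). We also assume $2d\beta\varphi'(1)>1$. If this inequality fails, (4) shows that $y$ minimizes $\mathcal F_y$ for every $y\in[0,1]^p$, so that nothing is denoised.

**Proposition 1.** *In this setting the following statements hold for every minimizer $\hat x$ and all $k\ge1$, with constants depending only on $d,\beta,\varphi$.*

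(a) (Checkerboard.) *Let $\ell\ge\ell_0$ be an integer, and let $P$ be the set of pixels $i$ such that $|i-o|\le\ell+2$ and the coordinates of $i-o$ have an even sum. Suppose that the cube $\{|i-o|\le\ell+R+4\}$ lies in $\Lambda$ and that $y=\mathbb 1_P$ on it. Then*

$$x_o^{(k)}-\hat x_o\ge c\exp(-Ck/\ell^2).$$

(b) (Two adjacent impulses.) *Let $\varphi(t)=|t|^\alpha$ with $1<\alpha<2$ and $(2d-1)\beta\alpha>1$. Let $P$ consist of $o$ and one of its neighbors. Suppose that the cube $\{|i-o|\le R+3\}$ lies in $\Lambda$ and that $y=\mathbb 1_P$ on it. Then*

$$x_o^{(k)}-\hat x_o\ge ck^{-\lambda}.$$

Taking $\ell$ proportional to $n$ in (a) gives data that require at least $cp^{2/d}$ sweeps for a fixed accuracy. Salt-and-pepper noise produces smaller copies of these configurations.

**Theorem 4.** *In the same setting, let* I1–I2 *hold with $\nu(\{0\})>0$ and $\nu(\{1\})>0$. Let $\epsilon_i^{(k)}$ be the minimum of $|x_i^{(k)}-\hat x_i|$ over all minimizers. The following statements hold, with constants that may also depend on $\delta\nu(\{0\})$ and $\delta\nu(\{1\})$.*

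(a) *If $k\ge1$ and $i$ is at distance at least $Ck^{1/(d+2)}$ from the boundary of $\Lambda$, then $\mathbb E\,\epsilon_i^{(k)}\ge c\exp(-Ck^{d/(d+2)})$.*

(b) *If $p\ge p_0$, then with probability at least $1-1/p$ we have $\|\epsilon^{(k)}\|_\infty\ge c\exp(-Ck/(\log p)^{2/d})$ for all $k\ge1$.*

(c) *If $\varphi$ and $\beta$ are as in Proposition* 1(b) *and $i$ is at distance at least $C$ from the boundary, then $\mathbb E\,\epsilon_i^{(k)}\ge ck^{-\lambda}$ for all $k\ge1$.*

Hence the exponents $d/(d+2)$ in (6), $2/d$ in (7) and $\lambda$ in (8) cannot be improved. We do not know whether the logarithmic factor in (8) can be removed.

## Appendix

The substitution $x\to\mathbb 1-x$, $y\to\mathbb 1-y$, $\psi_i(t)\to\psi_i(-t)$, $g\to-g$ preserves H1–H4 and flatness, and it exchanges the roles of $u^{(k)}$ and $l^{(k)}$. We refer to it as *symmetry*.

For $S\subset\Lambda$, let $|S|$ be its cardinality and let $\partial S$ be the set of pairs $(i,j)$ with $i\in S$ and $j\in\mathcal N_i\setminus S$. An *edge* is an unordered pair of neighbors. Given two vectors $(x,x')$, put

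$$e=x-x',\qquad f_{ij}=\beta\big(\varphi'(x_i-x_j)-\varphi'(x_i'-x_j')\big).$$

Then $f_{ij}=-f_{ji}$, and $f_{ij}$ has the sign of $e_i-e_j$. By antisymmetry,

$$\sum_{i\in S}\sum_{j\in\mathcal N_i}f_{ij}=\sum_{\partial S}f_{ij},\qquad\sum_ie_i\sum_{j\in\mathcal N_i}f_{ij}=\sum_{\rm edges}f_{ij}(e_i-e_j).\tag{9}$$

For $t\ge0$ let $\mu(t)=\min_{|s|\le1}(\varphi'(s+t)-\varphi'(s))$. This function is continuous and strictly increasing, and $\mu(0)=0$. If $x,x'\in[0,1]^p$, then

$$\beta\mu(|e_i-e_j|)\le|f_{ij}|\le\beta\omega(|e_i-e_j|).\tag{10}$$

We write $D_i^+$ for the right partial derivative.

**Lemma 5.** *Let $|g|<1$, $v\in\mathbb R^p$ and $\Omega\subsetneq\Lambda$. If $v_i\ge1$ for $i\notin\Omega$ and $D_i^+\mathcal F_y(v)\ge g$ for $i\in\Omega$, then $x^g\le v$.*

**Proof:** Use the pair $(x^g,v)$, and suppose that $S=\{i:e_i>0\}$ is nonempty. Since $S\subset\Omega$ and the grid is connected, $\partial S\neq\emptyset$. For $i\in S$, the number $\xi_i$ in (4) is at least the right derivative of $\psi_i$ at $v_i-y_i$. Hence $\sum_jf_{ij}\le0$. But $f_{ij}>0$ on $\partial S$, which contradicts (9). ∎

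**Proof of Lemma 1:** The function minimized in (5) is strictly convex and coercive. Its one-sided derivatives are nonincreasing in each $x_j$ and in $y_i$. Hence $T_i$ is nondecreasing in these variables. If $x\in[0,1]^p$, that function decreases on $(-\infty,0]$ and increases on $[1,\infty)$, so $T_i(x)\in[0,1]$. The equation $T(x)=x$ is (4) with $g=0$.

From $T(\mathbb 1)\le\mathbb 1$ and $\hat x\le\mathbb 1$ we get $\hat x\le u^{(k+1)}\le u^{(k)}$. If $x\le u^{(k)}$, an update of pixel $i$ gives it a value at most $T_i(u^{(k)})=u_i^{(k+1)}$. So the bound $x\le u^{(k)}$ persists, and after a full sweep $x\le u^{(k+1)}$. Induction and symmetry finish the proof. ∎

**Proof of Lemma 2:** Use the pair $(x^g,\hat x)$, and let $\xi^g$ and $\hat\xi$ be given by (4). Then

$$\sum_{j\in\mathcal N_i}f_{ij}=g-(\xi_i^g-\hat\xi_i).\tag{11}$$

On $S=\{i:e_i<0\}$ the right side is at least $g>0$, whereas $f_{ij}<0$ on $\partial S$. By (9), $S$ is empty. Thus $x^g\ge\hat x$.

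Let $t\ge0$ and take $x=x^g+(t+\tau)\mathbb 1$ in (5). At the point $x_i^g+t$, the right derivative of the function being minimized is at least

$$\xi_i^g+\beta\sum_{j\in\mathcal N_i}\varphi'(x_i^g-x_j^g-\tau)\ge g-N\beta\omega(\tau)\ge0 .$$

Therefore $T(x^g+(t+\tau)\mathbb 1)\le x^g+t\mathbb 1$. We apply this $\lceil\varepsilon/\tau\rceil$ times, starting from $u^{(k)}\le x^g+\lceil\varepsilon/\tau\rceil\tau\mathbb 1$, and then use that $u^{(k)}$ is nonincreasing. ∎

**Proof of Lemma 3:** Keep the pair $(x^g,\hat x)$. Write $A=\hat h_\theta$ and $E=E(g)$, and let $e_{i_0}=E$. We may assume $E>0$. If $e_i>0$, then $\xi_i^g\ge\hat\xi_i$. If in addition $i\in A$, then $\xi_i^g\ge1\ge\hat\xi_i+\theta$. By (11),

$$e_i>0\ \Rightarrow\ \sum_{j\in\mathcal N_i}f_{ij}\le g-\theta\,\mathbb 1_A(i).\tag{12}$$

(a) Put $\eta_0=0$ and $\eta_{r+1}=\eta_r+\mu^{-1}(g/\beta+N\omega(\eta_r))$. For $r\le d\ell$ these numbers are defined when $g$ is small, and they tend to $0$ with $g$. Choose $g$ so that $\eta_{d\ell}\le\varepsilon$ and $g+N\beta\omega(\eta_{d\ell})<\theta$.

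Suppose that $E>\eta_{d\ell}$. By H4 there is a path of neighbors $i_0,\dots,i_q$ with $q\le d\ell$ and $i_q\in A$. We claim that $e_{i_r}\ge E-\eta_r$ for all $r\le q$. Assume this for some $r$. By (10), $f_{i_rj}\ge-\beta\omega(\eta_r)$ for all $j\in\mathcal N_{i_r}$. By (12), each $f_{i_rj}$ is then at most $g+N\beta\omega(\eta_r)$. So (10) gives $e_{i_r}-e_j\le\eta_{r+1}-\eta_r$, and the claim follows by induction.

At $i_q$, (12) yields $-N\beta\omega(\eta_q)\le g-\theta$. This contradicts the choice of $g$, so $E\le\varepsilon$.

(b) We use the level-set method of Stampacchia [13], in a discrete form close to that of Benjamini and Kozma [2].

*Step 1: an isoperimetric inequality.* Bollobás and Leader [4] proved that a set $U\subset\{1,\dots,\ell\}^d$ with $0<|U|\le\ell^d/2$ is joined to its complement in the cube by at least

$$\min_{1\le r\le d}r\,|U|^{1-1/r}\ell^{d/r-1}$$

nearest-neighbor edges. Since $|U|\le\ell^d$, this number is at least $|U|^{1-1/d}$.

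Cover $\Lambda$ by $\lceil n/\ell\rceil^d$ cubes of side $\ell$, so that each pixel lies in at most $2^d$ of them. Let $S\ne\emptyset$, and let $W$ be a cube of the cover with $s=|S\cap W|>0$. By H4, either $|S\cap A\cap W|\ge\rho\ell^d/2$ or $|W\setminus S|\ge\rho\ell^d/2$. In both cases, $|S\cap A\cap W|$ plus the number of pairs of $\partial S$ inside $W$ is at least $(\rho/2)s^{1-1/d}$. We sum over $W$, using subadditivity of $s^{1-1/d}$ and the bound $s^{1-1/d}\ge s/\ell$. With $c_1=\rho2^{-d-1}$,

$$|\partial S|+|S\cap A|\ge c_1I(|S|),\qquad I(s):=\max\{s^{1-1/d},\,s/\ell\}.\tag{13}$$

*Step 2: growth of level sets.* Put $\gamma=g\ell<1$ and $\sigma=\gamma^{1/(\alpha-1)}\le\gamma$. Define

$$v_i=e_i-\sigma|i-i_0|,\qquad S_t=\{i:v_i>t\}.$$

Let $0\le t<E$ and $S=S_t$. For $(i,j)\in\partial S$ we have $v_i>v_j$ and $|(e_i-e_j)-(v_i-v_j)|\le\sigma$. Hence H3 gives $f_{ij}\ge\beta m(v_i-v_j)-\beta L\gamma$. Summing (12) over $S$ and using (9) and (13), we obtain

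$$\beta m\sum_{\partial S}(v_i-v_j)+\theta|S\cap A|\le\gamma\frac{|S|}\ell+\beta L\gamma|\partial S|\le C_1\gamma\big(|\partial S|+|S\cap A|\big),$$

where $C_1=1/c_1+\beta L$. Assume $C_1\gamma\le\theta/2$. Then

$$|S\cap A|\le|\partial S|,\qquad\sum_{\partial S}(v_i-v_j)\le\frac\Delta2|\partial S|,\qquad\Delta:=\frac{2C_1\gamma}{\beta m}.$$

At least half of the pairs in $\partial S$ therefore satisfy $v_i-v_j\le\Delta$, and for these $j\in S_{t-\Delta}\setminus S_t$. Each $j$ occurs in at most $N$ pairs. By (13),

$$|S_{t-\Delta}|\ge|S_t|+c_2I(|S_t|),\qquad c_2=\frac{c_1}{4N}.\tag{14}$$

*Step 3: conclusion.* Let $q=\lfloor E/\Delta\rfloor$ and $V_r=|S_{E-r\Delta}|$ for $1\le r\le q$. Each $V_r$ is at least $1$. By (14),

$$V_{r+1}^{1/d}\ge V_r^{1/d}+c,\qquad V_{r+1}\ge(1+c_2/\ell)V_r .$$

So $V_r$ reaches $\ell^d$ within $C\ell$ steps, and it doubles within every further $C\ell$ steps. On the other hand, $S_0\subset\{i:|i-i_0|<E/\sigma\}$, so $V_r\le(1+2E/\sigma)^d$. It follows that

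$$q\le C\ell\big(1+\log(1+E/(\sigma\ell))\big).$$

Since $E\le(q+1)\Delta$, the number $X=E/(\gamma\ell)$ satisfies

$$X\le C\big(1+\log(1+X)+\log(\gamma/\sigma)\big).$$

Hence $X\le C(1+\log(\gamma/\sigma))$. Finally, $\log(\gamma/\sigma)=\frac{2-\alpha}{\alpha-1}\log\frac1\gamma$. ∎

**Proof of Theorem 1:** By symmetry it suffices to bound $u^{(k)}-\hat x$ and to double the result. Part (a) follows from Lemma 3(a) and from Lemma 2 applied to $u^{(0)}\le\hat x+\mathbb 1$. Uniqueness then follows from Lemma 1.

For (b) and (c), suppose that $u^{(k)}\le\hat x+\varepsilon\mathbb 1$ with $0<\varepsilon\le1$. Take

$$g=\frac{c\varepsilon}{\ell^2}\ \ \text{if }\alpha=2,\qquad g=\frac{c\varepsilon}{\ell^2\log(2\ell/\varepsilon)}\ \ \text{if }\alpha<2,\qquad\tau=\Big(\frac g{N\beta L}\Big)^{1/(\alpha-1)}.$$

If $c$ is small, then $\tau\le1$ and Lemma 3(b) gives $E(g)\le\varepsilon/2$. By Lemma 2, the bound $\varepsilon$ is halved after $\lceil\varepsilon/\tau\rceil$ more steps. For $\alpha=2$ this number is at most $C\ell^2$, which proves (b).

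For $\alpha<2$ it is at most

$$C\varepsilon^{-1/\lambda}\big(\ell^2\log(2\ell/\varepsilon)\big)^{1/(\alpha-1)}.\tag{15}$$

Along $\varepsilon=1,\frac12,\frac14,\dots$ these bounds grow at least geometrically. So, with a larger $C$, (15) also bounds the total number of steps needed to reach any $\varepsilon\le1$.

Given $k\ge2$, put $\varepsilon=C'(\ell^2\log k)^{1/(2-\alpha)}k^{-\lambda}$ with $C'$ large. If $\varepsilon\ge1$ there is nothing to prove. Otherwise $\ell\le k$ and $1/\varepsilon\le k^\lambda$, so $\log(2\ell/\varepsilon)\le(2+\lambda)\log k$. Then (15) is at most $C(C')^{-1/\lambda}k\le k$. This proves (c). ∎

**Proof of Lemma 4:** (a) Let $|j-o|\le1$. Put $v_i=y_i+|i-j|/R$ and $\Omega=\{i:|i-j|<R\}$. Then $\Omega\ne\Lambda$, and $v\ge1$ outside $\Omega$. Each $i\in\Omega$ lies in the block together with its neighbors, so $v_i$ differs from the neighboring values by at most $2/R$. Since $v_i\ge y_i$,

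$$D_i^+\mathcal F_y(v)\ge1-N\beta\varphi'(2/R)\ge\tfrac12\ge g .$$

Lemma 5 gives $x_j^g\le y_j$, and symmetry gives equality. For $g=0$ it follows that $\beta|\sum_{j\in\mathcal N_o}\varphi'(\hat x_o-\hat x_j)|\le N\beta\varphi'(1/R)\le1/2$.

(b) Some interval of length $1/R$ has $\nu$-measure at least $1/R$. Each block is therefore flat with probability at least $\pi_0=(\delta/R)^{s_0^d}$, and disjoint blocks are independent. The cube contains $M=\lfloor\ell/s_0\rfloor^d\ge(\ell/2s_0)^d$ disjoint blocks. By Chernoff's bound, fewer than $\pi_0M/2$ of them are flat with probability at most $\exp(-\pi_0M/8)$. ∎

**Proof of Theorem 2:** (a) Let $k$ be so large that $g=N\beta\omega(1/k)\le1/2$. Lemma 2 with $\tau=1/k$, together with symmetry, gives

$$0\le w^{(k)}\le e:=x^g-x^{-g}\le\mathbb 1 .$$

From (4), (9), (10) and the monotonicity of $\partial\psi_i$,

$$\beta\sum_{\rm edges}|e_i-e_j|\,\mu(|e_i-e_j|)\le2g\sum_ie_i\le2gp .$$

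Given $t>0$, call an edge *bad* if $|e_i-e_j|>t$. There are at most $2gp/(\beta t\mu(t))$ bad edges.

Let $s_0\le\ell\le n$, and cover $\Lambda$ as in Step 1 above. By Lemma 4(a), $e$ vanishes at the center of every flat block. Hence $e\le d\ell t$ on each cube of the cover that contains a flat block and no bad edge. By Lemma 4(b),

$$\frac1p\sum_i\mathbb E\,w_i^{(k)}\le2^de^{-c\ell^d}+d\ell t+\frac{2^{d+1}\ell^dg}{\beta t\mu(t)} .$$

Choose $\ell$, then $t$, then $k_0$, so that each term is at most $\varepsilon/3$. Take $p_0=\ell^d$.

(b) and (c). There are at most $p$ cubes of side $\ell$. By Lemma 4, for $s_0\le\ell\le n$, assumption H4 holds with $\theta=1/2$ except with probability at most $pe^{-c\ell^d}$. The choice $\ell=\lceil C(\log p)^{1/d}\rceil$ makes this at most $1/p$, and it is admissible for $p\ge p_0$. Theorem 1 then gives uniqueness and the bounds in the sup-norm.

For the pixelwise bounds, choose a cube $\Lambda'$ of side $n'=\min\{n,2k+1\}$ that contains all pixels of $\Lambda$ within distance $k$ of $i$. Restrict (1) to $\Lambda'$ by deleting the other pixels and their edges. Since $T_j$ involves only the neighbors of $j$, this does not change $w_i^{(k)}$. Let $G(k,\ell)$ denote the bound in Theorem 1(b) or (c). Applying the preceding argument on $\Lambda'$, and using $w_i^{(k)}\le1$, we get

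$$\mathbb E\,w_i^{(k)}\le G(k,\ell)+(n')^de^{-c\ell^d},\qquad s_0\le\ell\le n'.\tag{16}$$

We may assume that $k$ and $n$ are large, since otherwise (6) and (8) follow by increasing $C$.

For $\alpha=2$, let $\ell_k=\lceil k^{1/(d+2)}\rceil$. If $\ell_k\le n$, take $\ell=\ell_k$. Both terms of (16) are then at most $C\exp(-ck^{d/(d+2)})$. If $\ell_k>n$, take $\ell=n=n'$. Then $k/\ell^2\ge p$, and both terms are at most $Ce^{-cp}$. This proves (6).

For $\alpha<2$, let $\ell_k=\lceil C'(\log k)^{1/d}\rceil$ with $C'$ so large that $(2k+1)^de^{-c\ell_k^d}\le k^{-\lambda}$. Take $\ell=\min\{n,\ell_k\}$. The first term of (16) is at most $G(k,\ell_k)$, and the second is at most $k^{-\lambda}+pe^{-cp}$. This proves (8). ∎

**Proof of Theorem 3:** For a minimizer $\hat x$, put

$$z_i=\hat x_i-y_i+\hat\xi_i,\qquad M_i=\big|\,|z_i|-1\big|.$$

By (4), $\hat x_i-y_i$ is positive, zero or negative according as $z_i>1$, $|z_i|\le1$ or $z_i<-1$. Thus $M_i=1-|\hat\xi_i|$ on $\hat h$, and $M_i=|\hat x_i-y_i|$ elsewhere.

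Let $D_i$ be the length of a shortest nearest-neighbor path from $i$ to the center of a flat block not containing $i$, with $D_i=\infty$ if there is no such block. This variable is independent of $y_i$. A cube of side $r\le n$ containing $i$ contains at least $\lfloor r/s_0\rfloor^d-1$ disjoint blocks that avoid $i$. Hence $\mathbb P(D_i>dr)\le Ce^{-cr^d}$. As a finite $D_i$ is at most $dn$,

$$\mathbb E\big[D_i\mathbb 1_{\{D_i<\infty\}}\big]\le C,\qquad\mathbb P(D_i=\infty)\le Ce^{-cp}.\tag{17}$$

Fix all data except $y_i$, and assume $D_i<\infty$. By H2, two minimizers for the same data differ by a constant. By Lemma 4(a) they agree at one pixel, so the minimizer is unique for each value of $y_i$.

Let $x,x'$ be the minimizers for two values $y_i$ and $y_i+h$ in $[0,1]$, with $h>0$. Put $e=x'-x$ and $q=\xi_i-\xi_i'$. For $j\ne i$ we have $(\xi_j'-\xi_j)e_j\ge0$. Moreover, $e$ vanishes at the center of the flat block. So (4), (9), H3 and the Cauchy–Schwarz inequality along the path give

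$$qe_i\ge\beta m\sum_{{\rm edges}\ \{j,j'\}}(e_j-e_{j'})^2\ge\kappa e_i^2,\qquad\kappa=\beta m/D_i .$$

Monotonicity of $\partial\psi_i$ gives $q(h-e_i)\ge0$. Adding the two inequalities shows that $q\ge0$. The first then implies $e_i\ge0$ and $q\ge\kappa e_i$, and the second implies $e_i\le h$. Consequently

$$z_i-z_i'=(h-e_i)+q\ge\min\{1,\kappa\}\,h .$$

The set of values of $y_i$ for which $M_i\le t$ therefore has measure at most $4t\max\{1,D_i/(\beta m)\}$.

By (17) and a union bound, all $D_i$ are finite and all $M_i$ exceed $t$, except with probability at most $CBpt+Cpe^{-cp}$. Take $t=c\varepsilon/(Bp)$ and $p\ge p_0$. With probability at least $1-\varepsilon-2/p$, this event and (7) both hold. Then $\hat h=\hat h_t$, and this set is nonempty by Lemma 4(a).

(a) Suppose $\|w^{(k-1)}\|_\infty<t/(1+N\beta L)$. By (7), this holds in the stated range of $k$. By Lemma 1, every vector $x$ met in the $k$th sweep is within this distance of $\hat x$. If $i\notin\hat h$, it follows that $x_i\ne y_i$. If $i\in\hat h$, then $\beta|\sum_j\varphi'(y_i-x_j)|<1$, so $T_i(x)=y_i$.

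(b) Let $r=\|y'-y\|_\infty\le1/2$. The map (5) is nondecreasing in $(x,y)$, and it commutes with adding the same constant to $x$ and $y$. So the map associated with $y'$ sends the order interval $[\hat x-r\mathbb 1,\hat x+r\mathbb 1]$ into itself. By the Knaster–Tarski theorem it has a fixed point $x'$ there, and $x'$ minimizes $\mathcal F_{y'}$ by (4). The corresponding numbers $z_i'$ satisfy $|z_i'-z_i|\le2r(1+N\beta L)$. This is less than $t$ if the constant in (b) is small, and then no sign changes. ∎

**Proof of Proposition 1:** Define $a\in(0,1)$ by $2d\beta\varphi'(a)=1$ in case (a), and by $(2d-1)\beta\varphi'(a)=1$ in case (b).

*Upper bound for $\hat x$.* Let $d_i$ be the sup-distance from $i$ to $P$. Put

$$v_i=a\mathbb 1_P(i)+(d_i-2)_+/R,\qquad\Omega=\{i:d_i<R+2\}.$$

We check that $D_i^+\mathcal F_y(v)\ge0$ on $\Omega$.

- If $i\in P$, this derivative is $0$ by the choice of $a$.
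- If $d_i=1$, it equals $1-\beta\varphi'(a)\,|\mathcal N_i\cap P|$. This is nonnegative, since $|\mathcal N_i\cap P|$ is at most $2d$ in case (a) and at most $1$ in case (b).
- If $d_i\ge2$, it is at least $1-N\beta\varphi'(1/R)>0$.

Lemma 5 gives $\hat x_o\le a$.

To bound the iterates from below, we use that $T_i(x)\ge s$ whenever the function in (5) has a nonpositive left derivative at $s$.

(a) Let $\bar x=a\mathbb 1_P$. Then $y\ge\bar x$ and $T(\bar x)\ge\bar x$, so all iterates stay above $\bar x$.

Consider the first sweep. When a pixel $i\notin P$ with $|i-o|\le\ell+1$ is updated, all its neighbors have values at least $a$, and those not yet visited have value $1$. Since

$$1-\beta\big((2d-1)\varphi'(a)+\varphi'(1)\big)<0,$$

its new value is at least some constant $t'>0$. When a pixel $i\in P$ with $|i-o|\le\ell$ is updated, one of its neighbors already has a value at least $t'$. Since

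$$-1+\beta\big((2d-1)\varphi'(a)+\varphi'(a-t')\big)<0,$$

its new value is at least $a+t''$ for some constant $t''\in(0,1-a)$.

Let $H(\zeta)=e^{-d\|\zeta\|^2}-e^{-d}$, with the Euclidean norm. This function is positive exactly on the open unit ball, and its Laplacian $\nabla^2H$ is positive on the unit sphere. By compactness there are $K,c_3>0$ such that $\nabla^2H+dKH\ge c_3$ on the closed unit ball. Put $h_i=H((i-o)/\ell)$ and $q=1-K/\ell^2$, with $\ell_0$ so large that $q\ge1/2$. For $0<t_0\le\min\{t',t''\}$ we have shown that $x^{(1)}\ge\bar x+t_0h$.

We claim that, if $t_0$ is small and $\ell_0$ is large, a sweep starting above $\bar x+th$ with $0<t\le t_0$ ends above $\bar x+qth$. We argue by induction along the sweep. If $h_i\le0$ there is nothing to prove. If $h_i>0$, put $\varsigma=1$ for $i\in P$ and $\varsigma=-1$ otherwise. The left derivative at $\bar x_i+qth_i$ is at most

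$$-\varsigma+\beta\sum_{j\in\mathcal N_i}\varphi'(\varsigma a+r_j).\tag{18}$$

Here $r_j=qt(h_i-h_j)$ for the $d$ neighbors already visited, and $r_j=qt(h_i-h_j)-(1-q)th_j$ for the other $d$ neighbors. With $\zeta=(i-o)/\ell$, Taylor's formula gives, uniformly in $i$,

$$r_j=O(t/\ell),\qquad\sum_jr_j=-\frac t{\ell^2}\big(\nabla^2H(\zeta)+dKH(\zeta)+O(1/\ell)\big).$$

Since $2d\beta\varphi'(\varsigma a)=\varsigma$ and $\varphi$ is $\mathcal C^3$ near $\pm a$, the expression (18) is at most

$$\frac{\beta t}{\ell^2}\Big(-\frac{c_3}2\varphi''(a)+Ct\Big)\le0 .$$

This proves the claim. Hence

$$x_o^{(k)}\ge a+t_0H(0)q^{k-1}\ge\hat x_o+c\exp(-2Kk/\ell^2).$$

(b) Suppose that both pixels of $P$ have values at least $a+t$, where $0<t\le t_0<1-a$. This holds initially with $t=t_0$. All other values are nonnegative. When a pixel of $P$ is updated, the left derivative at $a+t-s$, for $0<s\le t/2$, is at most

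$$-1+(2d-1)\beta\varphi'(a+t)-\beta\varphi'(s)\le Ct-\beta\alpha s^{\alpha-1}.$$

This is nonpositive for $s=C't^{1+1/\lambda}$, and that value is at most $t/2$ if $t_0$ is small. After $r$ updates within $P$, both values are therefore at least $a+t_r$, where $t_{r+1}=t_r(1-C't_r^{1/\lambda})$. As $C't_r^{1/\lambda}\le1/2$, we have $t_{r+1}^{-1/\lambda}\le t_r^{-1/\lambda}+C$. Hence $x_o^{(k)}-\hat x_o\ge t_{2k}\ge ck^{-\lambda}$. ∎

**Proof of Theorem 4:** By I1–I2, the configuration of Proposition 1(a) occurs around a given admissible center with probability at least $\exp(-C\ell^d)$. Taking $o=i$ and $\ell=\max\{\ell_0,\lceil k^{1/(d+2)}\rceil\}$ gives (a).

For (b), take $\ell=\lfloor c(\log p)^{1/d}\rfloor$ with $c$ so small that this probability is at least $p^{-1/2}$. For large $p$, the grid contains at least $cp/\log p$ disjoint cubes of the required size. The probability that none of them carries the configuration is at most $\exp(-c\sqrt p/\log p)\le1/p$. Proposition 1(a) then gives (b).

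The configuration of Proposition 1(b) has probability bounded below by a positive constant, which gives (c). ∎

## Note

1. The proof in [11] passes from square summability of the increments to convergence of the iterates, a step that needs a further argument. Nothing in the present paper relies on that theorem.
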